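\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\def\R{\mathbb{R}}
\def\x{\boldsymbol{x}}
\def\p{\boldsymbol{p}}

\title[Bucket brigades]{Bucket Brigades: Fastest-to-Slowest Asymptotics for Any Number of Workers and a Three-Worker Convergence Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{37N40, 90B30}
\keywords{bucket brigades; periodic orbits; global convergence; production line}

\begin{document}

\begin{abstract}
Bucket brigades are production lines on which each item is handed over from one worker to the next. For lines without stations, Alghouass, Driouch, Lagmah, and Meunier (2026) proved that the fixed point is unique, and listed all asymptotic behaviors of three workers with constant velocities ordered from the fastest to the slowest.

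In the same no-station model, we extend this classification to any number $n$ of workers and to position-dependent velocities. Under the fastest-to-slowest order, every orbit reaches, after finitely many resets, a cycle whose length divides $n$. If the order is strict, every open face of the simplex of positions contains exactly one periodic point. There are then $2^n-1$ periodic points, and we determine the dimension of the basin of every cycle. For constant velocities, we also describe the periodic points when there are ties. Finally, for three workers with arbitrary constant velocities, we prove that the fixed point attracts all orbits if and only if $v_1<v_3$ and $v_2<v_1+v_3$. The ``if'' part was asserted by Bartholdi, Bunimovich, and Eisenstein (1999), and its proof was left open in the 2026 paper.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
In a bucket brigade, $n$ workers, numbered from upstream to downstream, each carry an item along a production line. They keep their order, so a worker may be slowed down by the one in front of him. When worker $n$ completes his item, each worker $i\geq 2$ goes back to take the item of worker $i-1$, and worker $1$ starts a new one. See~\cite{BD} for a survey.

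The mathematical theory begins with Bartholdi and Eisenstein~\cite{BE}. They show that there is always a fixed point, at which the hand-overs occur at the same places forever, and that it attracts every orbit when the workers are ordered from the slowest to the fastest. Much less is known about other orders. Gurumoorthy, Banerjee, and Paul~\cite{GBP} settle the case of two workers. Bartholdi, Bunimovich, and Eisenstein~\cite{BBE} describe, partly from experiments, the stable behaviors of two or three workers with constant velocities. Convergence conditions for other orders are also discussed by Hirotani et al.~\cite{HMMT}.

The closest work to ours is that of Alghouass, Driouch, Lagmah, and Meunier~\cite{ADLM}, on lines without stations. Their Theorem~1.1 says that the fixed point is unique, whatever the velocities. Their Theorem~1.3 says that, for three workers with constant velocities $v_1>v_2\geq v_3$, every orbit other than the fixed point falls into one of two explicit $3$-cycles. They raise three problems: to describe the asymptotics of four or more workers, to prove the convergence asserted in ``Region~1'' of~\cite{BBE}, and to show that only two behaviors occur in ``Region~2.''

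We solve the first problem for the fastest-to-slowest order, without assuming the velocities to be constant. When this order is strict, the uniqueness of the fixed point becomes one of $2^n-1$ uniqueness statements, one for each face of the simplex of positions. We also solve the other two problems, by classifying the orbits of three workers with constant velocities such that $v_1<v_3$.

\subsection{Model}

\subsubsection{No-station setting}
We use the model of~\cite{BE,ADLM} throughout. The line is $[0,1]$ and there are $n\geq2$ workers. Worker $i$ has a velocity function $v_i\colon[0,1]\to[b,B]$, continuous almost everywhere, where $0<b<B$. At position $u$ he moves at velocity $v_i(u)$, except that he slows down as needed not to pass worker $i+1$. The hand-overs triggered by the arrival of worker $n$ at $1$ take no time, and together they form a \emph{reset}. A \emph{round} is the period between two consecutive resets. It has duration zero if worker $n$ takes over an item that is already at $1$.

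The velocities are \emph{nonincreasing} if $v_1(u)\geq v_2(u)\geq\cdots\geq v_n(u)$ for all $u$, and \emph{decreasing} if all these inequalities are strict. These terms refer to the index of the worker. No monotonicity in $u$ is assumed.

\subsubsection{Reset function}
Just after a reset, the position of the workers is a point of the $(n-1)$-dimensional simplex
\[
\triangle\coloneqq\{\x=(x_1,\ldots,x_n)\colon 0=x_1\leq x_2\leq\cdots\leq x_n\leq1\}\,.
\]
The \emph{reset function} $f\colon\triangle\to\triangle$ gives the position just after the next reset. It is a continuous map~\cite[Appendix~A.1]{BE}. A \emph{cycle} is a periodic orbit of $f$. Its \emph{production rate} is the average number of resets per unit of time along it. Its \emph{basin} is the set of points having an iterate in it.

\subsubsection{Supports}
Set $x_{n+1}\coloneqq1$. The \emph{gaps} of $\x$ are the numbers $g_i\coloneqq x_{i+1}-x_i$ for $i\in[n]=\{1,\ldots,n\}$. The \emph{support} of $\x$ is the nonempty set $S(\x)\coloneqq\{i\colon g_i>0\}$. The points with a given support form an open face of $\triangle$. We identify $[n]$ with $\mathbb Z/n\mathbb Z$, so that $S+1$ denotes the cyclic shift of $S\subseteq[n]$.

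\subsection{Main contributions}
Our first theorem shows that the fastest-to-slowest order allows neither long cycles nor aperiodic behavior.

\begin{theorem}\label{thm:periodic}
If the velocities are nonincreasing, then every orbit reaches, after finitely many resets, a cycle whose length divides $n$.
\end{theorem}

When the order is strict, the cycles can be listed, and the form of the list depends only on $n$.

\begin{theorem}\label{thm:strict}
Assume that the velocities are decreasing.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every nonempty $S\subseteq[n]$, there is exactly one periodic point $\p_S$ with support $S$, and $f(\p_S)=\p_{S+1}$.
\item If $S\subsetneq S'$, then the cycle of $\p_S$ has a strictly smaller production rate than the cycle of $\p_{S'}$.
\item The basin of the cycle of $\p_S$ has Hausdorff dimension $n-|S|$. For $S=[n]$, it consists of the fixed point alone. For $|S|=1$, it is open and has full measure in $\triangle$.
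\end{enumerate}
\end{theorem}

Thus there are $2^n-1$ periodic points, and the cycles correspond to the nonzero binary necklaces of length $n$. By Burnside's lemma, the number of cycles is
\[
\frac1n\sum_{j=1}^n2^{\gcd(j,n)}-1\,,
\]
that is, $3$, $5$, $7$, $13$ for $n=3,4,5,6$. The cycle with $|S|=1$ consists of the vertices of $\triangle$. On it, all workers cross the line together at the pace of the slowest.

Ties may destroy cycles or create continua of them. For constant nonincreasing velocities, we can say exactly when this happens. Given a nonempty $S\subseteq[n]$, define a stochastic matrix $P_S$ indexed by $S$ as follows. For $s\in S$, write the elements of $S-s$ as $1\leq a_1<\cdots<a_k=n$, and set
\[
P_S(s,s+a_r)\coloneqq\frac{v_{a_r}-v_{a_{r+1}}}{v_{a_1}}\quad\text{for }r<k,\qquad P_S(s,s)\coloneqq\frac{v_n}{v_{a_1}}\,.
\]

\begin{theorem}\label{thm:ties}
Assume that the velocities are constant and nonincreasing. There is a periodic point with support $S$ if and only if the Markov chain $P_S$ has no transient state. In that case, the periodic points with support $S$ form the relative interior of a simplex of dimension $c-1$, where $c$ is the number of recurrent classes of $P_S$.
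\end{theorem}

Section~\ref{subsec:small} explains how Theorem~1.3 of~\cite{ADLM} follows from the case $n=3$.

Our last theorem makes no assumption on the order. For three workers with constant velocities, it determines when the uniqueness of the fixed point can be strengthened to global convergence.

\begin{theorem}\label{thm:three}
Consider three workers with constant velocities.
\begin{enumerate}[label=\textup{(\roman*)}]
\item All orbits converge to the fixed point if and only if $v_1<v_3$ and $v_2<v_1+v_3$.
\item If $v_1<v_3$ and $v_2=v_1+v_3$, then every orbit converges to a cycle of length $1$ or $2$.
\item If $v_1<v_3$ and $v_2>v_1+v_3$, then every orbit converges either to the fixed point or to the $2$-cycle
\begin{equation}\label{eq:two-cycle}
\Bigl(0,\frac{v_1}{v_1+v_3},1\Bigr),\quad\Bigl(0,0,\frac{v_1}{v_1+v_3}\Bigr).
\end{equation}
The initial positions of the first kind lie in a countable union of lines.
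\end{enumerate}
\end{theorem}

Part~(i) answers the question in~\cite[Section~3.2]{ADLM}. Part~(iii) proves the dichotomy suggested by the experiments reported after~\cite[Proposition~1.2]{ADLM}, with eventual alternation understood as convergence.

\section{Proofs}

In Sections~\ref{subsec:prelim}--\ref{subsec:ties}, the velocities are nonincreasing. The idea is that workers gather into groups that never split. Once no more groups merge, the motion seen backward in time resembles that of a slowest-to-fastest line. For such lines, averaging and Markov chain arguments are classical and stem from the work of Bartholdi and Eisenstein~\cite{BE}.

\subsection{Preliminaries}\label{subsec:prelim}
Extend $v_i$ to $\R$ by $v_i(0)$ on the left and $v_i(1)$ on the right, and set
\[
h_i(u)\coloneqq\int_0^u\frac{dz}{v_i(z)}\qquad\text{and}\qquad\Phi_i^t(u)\coloneqq h_i^{-1}\bigl(h_i(u)+t\bigr)\,.
\]
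Each $h_i$ is an increasing bi-Lipschitz bijection of $\R$, and $\Phi_i^t$ is the unobstructed motion of worker $i$. For $i<j$ and $t\geq0$, we have $\Phi_i^t\geq\Phi_j^t$ and $\Phi_i^{-t}\leq\Phi_j^{-t}$. Both inequalities are strict if $t>0$ and the velocities are decreasing.

A round starting at $\x$ has duration $T=T(\x)\coloneqq h_n(1)-h_n(x_n)\leq1/b$. Worker $i+1$ never passes a point $u$ at a velocity larger than $v_i(u)$. Hence worker $i$ moves unobstructed until he meets worker $i+1$, and stays with him afterwards. The positions $y_i$ at the end of the round are therefore given by
\begin{equation}\label{eq:round}
y_n=1,\qquad y_i=\min\bigl(\Phi_i^T(x_i),\,y_{i+1}\bigr)\quad\text{for }i<n,
\end{equation}
and $f(\x)=(0,y_1,\ldots,y_{n-1})$. Worker $i$ is \emph{free} in this round if $y_i=\Phi_i^T(x_i)$.

\begin{lemma}\label{lem:support}
We have $S(f(\x))\subseteq S(\x)+1$, and every worker in $S(f(\x))-1$ is free. Moreover, the conditions $n\in S(\x)$, $T(\x)>0$, and $1\in S(f(\x))$ are equivalent.
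\end{lemma}

\begin{proof}
For $i<n$, gap $i+1$ of $f(\x)$ is $y_{i+1}-y_i$. If it is positive, worker $i$ is free by~\eqref{eq:round}. If $x_i=x_{i+1}$, then $\Phi_i^T(x_i)\geq\Phi_{i+1}^T(x_{i+1})\geq y_{i+1}$, and this gap vanishes. Worker $n$ is always free. Finally, gap $1$ of $f(\x)$ is $y_1=\min_j\Phi_j^T(x_j)$. It is positive exactly when $T>0$, that is, when $x_n<1$.
\end{proof}

Consider an orbit $\x^{(m)}\coloneqq f^m(\x)$. Round $m$ starts at $\x^{(m)}$ and has duration $T_m\coloneqq T(\x^{(m)})$. Reset $m$ occurs at time $t_m\coloneqq T_0+\cdots+T_{m-1}$. \emph{Item $m$} is the item started at reset $m$. Worker $i$ carries it during round $m+i-1$, from a position $z_{i-1}$ at time $s_{i-1}=t_{m+i-1}$ to a position $z_i$ at time $s_i=t_{m+i}$. We have $z_0=0$, $z_n=1$, and
\begin{equation}\label{eq:item}
h_i(z_i)-h_i(z_{i-1})=s_i-s_{i-1}-w_i\qquad\text{for }i\in[n],
\end{equation}
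where $w_i\geq0$ vanishes exactly when worker $i$ is free in that round. The item is \emph{free} if all $w_i$ vanish.

The next lemma is the main tool. It compares times rather than positions, which lets us handle position-dependent velocities. Set $\delta\coloneqq(b/B)^{n-1}$.

\begin{lemma}\label{lem:average}
Consider two items, possibly from different orbits, with times $s_0,\ldots,s_n$ and $s'_0,\ldots,s'_n$. Assume that the second one is free. Then there are weights $\omega_1,\ldots,\omega_n\geq0$ with sum $1$ and with $\omega_n\geq\delta$ such that
\[
s_0-s'_0\leq\sum_{i=1}^n\omega_i(s_i-s'_i)\,,
\]
with equality if the first item is free too. If the velocities are decreasing, all the weights are positive.
\end{lemma}

\begin{proof}
For $i\in[n-1]$, set
\[
\rho_i\coloneqq\frac{h_i(z_i)-h_i(z'_i)}{h_{i+1}(z_i)-h_{i+1}(z'_i)}
\]
if $z_i\neq z'_i$, and $\rho_i\coloneqq b/B$ otherwise. Then $b/B\leq\rho_i\leq1$, and $\rho_i<1$ if the velocities are decreasing. Let $c_i\coloneqq\rho_1\cdots\rho_{i-1}$ for $i\in[n]$, and let $e_i\coloneqq s_i-s'_i$. Subtracting the relations~\eqref{eq:item} for the two items gives
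\[
\bigl(h_i(z_i)-h_i(z'_i)\bigr)-\bigl(h_i(z_{i-1})-h_i(z'_{i-1})\bigr)=e_i-e_{i-1}-w_i\,.
\]
Multiply by $c_i$ and sum over $i$. The left-hand side telescopes to $0$, since $z_0=z'_0$ and $z_n=z'_n$. Hence
\[
e_0=\sum_{i=1}^{n-1}(c_i-c_{i+1})e_i+c_ne_n-\sum_{i=1}^nc_iw_i\,.
\]
Take $\omega_i\coloneqq c_i-c_{i+1}$ for $i<n$, and $\omega_n\coloneqq c_n$.
\end{proof}

An orbit is \emph{steady} if $S(\x^{(m)})=S(\x)+m$ for all $m\geq0$. By Lemma~\ref{lem:support}, the size of the support never increases. Thus every orbit is steady from some reset on, and every periodic orbit is steady. In a steady orbit, an integer $m\geq0$ is a \emph{leader} if $1\in S(\x)+m$. This depends only on $m$ modulo $n$.

\begin{lemma}\label{lem:steady}
In a steady orbit, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $m$ is a leader, then item $m$ is free.
\item For $m\geq1$, we have $t_m>t_{m-1}$ if and only if $m$ is a leader.
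\item The point $\x^{(m)}$ is determined by its support and by $T_m,\ldots,T_{m+n-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $i\in S(\x^{(m)})$, then steadiness and Lemma~\ref{lem:support} show that worker $i+j$ is free in round $m+j$ for $0\leq j\leq n-i$. The case $i=1$ is~(a). In general, we get
\[
x_i^{(m)}=\Phi_i^{-T_m}\circ\Phi_{i+1}^{-T_{m+1}}\circ\cdots\circ\Phi_n^{-T_{m+n-i}}(1)\,.
\]
Since $x^{(m)}_i=x^{(m)}_{i+1}$ for $i$ outside the support, this proves~(c). Part~(b) follows from the last assertion of Lemma~\ref{lem:support}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:periodic}}
The last step of the proof is in the spirit of Ishikawa's argument for averaged nonexpansive maps~\cite{Ish}.

\begin{proof}
Replacing $\x$ by an iterate, we may assume that the orbit is steady and that $0$ is a leader. Let $\tau_m\coloneqq t_{m+n}-t_m\in[0,n/b]$ be the time that item $m$ spends on the line. We show that $\tau_m$ does not depend on $m$.

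We first claim that, for every $m\geq0$,
\begin{equation}\label{eq:convex}
\text{$\tau_m$ is a convex combination of $\tau_{m+1},\ldots,\tau_{m+n}$, with weight at least $\delta$ on $\tau_{m+n}$.}
\end{equation}
Let $\ell$ be the largest leader with $\ell\leq m$, so that $m<\ell+n$. Items $\ell+n$ and $\ell$ are free, and Lemma~\ref{lem:average} gives $\tau_\ell=\sum_i\omega_i\tau_{\ell+i}$ with $\omega_n\geq\delta$. By Lemma~\ref{lem:steady}(b), we have $\tau_\ell=\tau_{\ell+1}=\cdots=\tau_m$ and $\tau_{\ell+n}=\tau_{m+n}$. Move the terms with $i\leq m-\ell$ to the left-hand side, and divide by $1-\sum_{i\leq m-\ell}\omega_i\in[\delta,1]$. This proves~\eqref{eq:convex}.

Let $M\coloneqq\sup_m\tau_m$ and $\mu\coloneqq\inf_m\tau_m$. By~\eqref{eq:convex}, the maximum of $\tau_m,\ldots,\tau_{m+n-1}$ is nondecreasing in $m$, and their minimum is nonincreasing. They therefore tend to $M$ and $\mu$. Given $\varepsilon>0$, we can thus find $p$ and $q$ with $|p-q|<n$, $M-\tau_p\leq\varepsilon$, and $\tau_q-\mu\leq\varepsilon$. Again by~\eqref{eq:convex},
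\[
M-\tau_{m+n}\leq\delta^{-1}(M-\tau_m)\qquad\text{and}\qquad\tau_{m+n}-\mu\leq\delta^{-1}(\tau_m-\mu)\,.
\]
Hence, for every $N\geq1$,
\[
N\bigl(M-\mu-2\varepsilon\delta^{-N}\bigr)\leq\sum_{j=0}^{N-1}(\tau_{p+jn}-\tau_{q+jn})=(t_{p+Nn}-t_{q+Nn})-(t_p-t_q)\leq\frac{2n}b\,.
\]
Letting first $\varepsilon\to0$ and then $N\to\infty$, we get $M=\mu$. Therefore $T_{m+n}-T_m=\tau_{m+1}-\tau_m=0$ for all $m$, and Lemma~\ref{lem:steady}(c) gives $\x^{(n)}=\x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strict}}
For a nonempty $S\subseteq[n]$, let $\triangle_S\coloneqq\{\x\in\triangle\colon S(\x)\subseteq S\}$ be the corresponding closed face. We start by running a round backward within such a face.

\begin{lemma}\label{lem:back}
There is a continuous map $R_S\colon\triangle_{S+1}\to\triangle_S$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $f(R_S(\x'))=\x'$ for all $\x'\in\triangle_{S+1}$.
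\item $R_S(f(\x))=\x$ whenever $S(\x)=S$ and $S(f(\x))=S+1$.
\item If the velocities are decreasing and $1\in S(\x')$, then $R_S(\x')$ has support exactly $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\x'\in\triangle_{S+1}$ and put $y_i\coloneqq x'_{i+1}$ for $i\in[n]$. Note that $y_i=y_{i+1}$ for $i\in[n-1]\setminus S$.

If $n\notin S$, then $y_1=0$, and we set $R_S(\x')\coloneqq(y_1,\ldots,y_n)$. Rounds starting in $\triangle_S$ have duration zero, so (a) and (b) hold, and (c) is vacuous.

If $n\in S$, let $\ell(i)\coloneqq\min\{j\in S\colon j\geq i\}$, and define $\x=R_S(\x')$ by
\begin{equation}\label{eq:back}
T\coloneqq h_{\ell(1)}(y_1),\qquad x_i\coloneqq\Phi_{\ell(i)}^{-T}(y_i)\,.
\end{equation}
Then $x_1=0$, $x_n=\Phi_n^{-T}(1)\leq1$, and $x_i=x_{i+1}$ for $i\notin S$. For $i\in S\setminus\{n\}$, we have
\[
x_i=\Phi_i^{-T}(y_i)\leq\Phi_{\ell(i+1)}^{-T}(y_i)\leq x_{i+1}\,.
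\]
So $\x\in\triangle_S$ and $T(\x)=T$. Under the assumptions of~(c), we have $T>0$. The first inequality above is then strict and $x_n<1$, which proves~(c). Next, $\Phi_i^T(x_i)\geq y_i$ for all $i$, with equality for $i\in S$. A downward induction using~\eqref{eq:round} shows that the round ends at $(y_1,\ldots,y_n)$, which is~(a). Finally, in the situation of~(b), the workers in $S$ are free, and $x_i=x_{\ell(i)}$ and $y_i=y_{\ell(i)}$ for all $i$. This forces~\eqref{eq:back}.
\end{proof}

We will use the self-map $\widehat R_S\coloneqq R_S\circ R_{S+1}\circ\cdots\circ R_{S+n-1}$ of $\triangle_S$.

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
\emph{Existence.} As in~\cite[Theorem~1]{BE}, we rely on Brouwer's theorem, but we apply it to $\widehat R_S$. Let $\x$ be a fixed point of this map. By Lemma~\ref{lem:back}(a), we have $f^n(\x)=\x$ and $\x^{(j)}=R_{S+j}(\x^{(j+1)})$ for $0\leq j<n$. The orbit is steady, so $1\in S(\x^{(j+1)})$ for one of these $j$. Lemma~\ref{lem:back}(c) gives $S(\x^{(j)})=S+j$, and hence $S(\x)=S$.

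\smallskip
\emph{Uniqueness and production rates.} Let $\x$ and $\x'$ be periodic points with $S(\x)\subseteq S(\x')$. Both are fixed by $f^n$, by Theorem~\ref{thm:periodic}. Let $\tau$ and $\tau'$ be the durations of $n$ consecutive rounds in the two orbits, so that the production rates are $n/\tau$ and $n/\tau'$. We claim that
\begin{equation}\label{eq:claim}
\tau\leq\tau'\quad\Longrightarrow\quad\x=\x'\,.
\end{equation}
Applying the same iterate of $f$ to both points, we may assume that $0$ is a leader for $\x'$. Let $e_m\coloneqq t_m-t'_m$ be the difference between the reset times. Since $e_{m+n}=e_m+\tau-\tau'\leq e_m$, the sequence $(e_m)$ attains its maximum. Let $m$ be the first index at which it does.

If $j\geq1$ is not a leader for $\x'$, then it is not a leader for $\x$ either, and $e_j=e_{j-1}$. So $m$ is a leader for $\x'$. Lemma~\ref{lem:average}, applied to item $m$ of each orbit, gives $e_m\leq\sum_i\omega_ie_{m+i}$ with positive weights. By maximality, $e_m=e_{m+1}=\cdots=e_{m+n}$. Hence $\tau=\tau'$, and the sequence $(e_j)$ is $n$-periodic, and thus constant. The two orbits therefore have the same reset times. They have the same supports by Lemma~\ref{lem:steady}(b), and they coincide by Lemma~\ref{lem:steady}(c). This proves~\eqref{eq:claim}.

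When the supports are equal, we may assume $\tau\leq\tau'$ by symmetry, and we get uniqueness. The identity $f(\p_S)=\p_{S+1}$ follows from steadiness, which completes~(i). When the inclusion is strict, \eqref{eq:claim} gives $\tau>\tau'$, which is~(ii).

\smallskip
\emph{Upper bound on the dimension.} Let $k\coloneqq|S|$. Let $X_{U,m}$ be the set of points with support $U$ whose $m$th iterate lies in the cycle of $\p_S$. It is empty if $|U|<k$. We show by induction on $m$ that it is otherwise a finite union of Lipschitz images of subsets of $\R^{|U|-k}$. For $m=0$, the set is finite.

For $m\geq1$, split $X_{U,m}$ according to the set $V\coloneqq S(f(\x))-1\subseteq U$. We have $f(\x)\in X_{V+1,m-1}$. It is thus enough to write $\x$ as a Lipschitz function of $f(\x)$ and of $|U|-|V|$ real parameters. If $n\notin U$, then $T=0$ and $\x=(y_1,\ldots,y_n)$. If $n\in U$, then $n\in V$, and the workers in $V$ are free. With $a\coloneqq\min V$, this gives
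\begin{equation}\label{eq:recover}
T=h_a(y_a)-h_a(g_1+\cdots+g_{a-1}),\qquad
x_i=\begin{cases}\Phi_i^{-T}(y_i)&\text{if }i\in V,\\ x_{i+1}-g_i&\text{if }i\notin V.\end{cases}
\end{equation}
The gaps $g_i$ with $i\notin U$ vanish, so the parameters are the gaps $g_i$ with $i\in U\setminus V$. This completes the induction. The basin is the countable union of the sets $X_{U,m}$, so its dimension is at most $n-k$.

When $S=[n]$, a preimage of $\p_{[n]}$ has support $[n]$ by Lemma~\ref{lem:support}. By Lemma~\ref{lem:back}(b) there is only one such preimage, namely $\p_{[n]}$ itself.

\smallskip
\emph{Lower bound on the dimension.} Shifting $S$, we may assume $n\in S$. Let $y_1,\ldots,y_n$ be the end positions of the round starting at $\p_S$. Given small numbers $g_i\geq0$ for $i\notin S$, use~\eqref{eq:recover} with $V=S$ to \emph{define} $T$ and $\x$. Then $x_1=0$.

If all these $g_i$ vanish, then $\x=\p_S$ and $T>0$. In that case the gaps indexed by $S$ are positive, and $\Phi_i^T(x_i)>\Phi^T_{\ell(i)}(x_i)=y_i$ for $i\notin S$. By continuity, for small $g_i$ the gaps indexed by $S$ remain positive, and $\Phi_i^T(x_i)>y_i$ still holds for $i\notin S$. Hence $\x\in\triangle$ and $T(\x)=T$, and~\eqref{eq:round} gives $f(\x)=f(\p_S)$. So the basin contains a set whose gaps outside $S$ fill a cube of dimension $n-k$. Its dimension is thus at least $n-k$.

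When $k=1$, this set is a neighborhood of $\p_S$ in $\triangle$. Every orbit in the basin visits $\p_S$, so the basin is open by continuity of $f$. By Theorem~\ref{thm:periodic}, its complement is the union of the other basins. This union has dimension at most $n-2$, and hence measure zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ties}}\label{subsec:ties}
\begin{proof}
By Theorem~\ref{thm:periodic} and Lemma~\ref{lem:back}(a) and~(b), the periodic points with support $S$ are the fixed points of $\widehat R_S$ with support $S$. Identify each $\triangle_{S+j}$ with the set of probability vectors on $S$, the mass of $s\in S$ being gap $s+j$.

If $n\notin S+j$, then $R_{S+j}$ becomes the identity. Otherwise, let $s\in S$ be such that $s+j\equiv0\pmod n$, so that $S+j=S-s=\{a_1<\cdots<a_k\}$. In~\eqref{eq:back}, $y_1$ is the mass of $s$, and $T=y_1/v_{a_1}$. For $r<k$, gap $a_r$ of $\x$ equals gap $a_r+1$ of $\x'$ plus $(v_{a_r}-v_{a_{r+1}})T$. Gap $n$ of $\x$ equals $v_nT$. In other words, $R_{S+j}$ removes the mass of $s$ and redistributes it according to row $s$ of $P_S$.

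The map $\widehat R_S$ performs this operation once for each $s\in S$, in a fixed order. Extend it linearly to row vectors $g\in\R^S$, and let $\pi_s$ be the mass of $s$ when its turn comes. The map $g\mapsto\pi$ is linear and triangular, with unit diagonal and nonnegative entries. In particular, it is invertible. Moreover,
\[
\widehat R_S(g)=g-\pi+\pi P_S\,,
\]
so $g$ is fixed if and only if $\pi P_S=\pi$. If $g$ is positive, then so is $\pi$. Conversely, if $\pi$ is positive and stationary, then $g_s=\widehat R_S(g)_s\geq\pi_sP_S(s,s)>0$ for every $s$.

The cone of positive fixed vectors is thus linearly isomorphic to the cone of positive stationary vectors of $P_S$. The latter is empty if there is a transient state. Otherwise, it consists of the combinations, with positive coefficients, of the stationary distributions of the $c$ recurrent classes. Normalizing by $\sum_sg_s=1$ gives the result.
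\end{proof}

\subsection{Proof of the three-worker result}
Now $n=3$ and the velocities are constant, in any order. Normalize $v_3=1$ and write $r_1\coloneqq v_1$ and $r_2\coloneqq v_2$. Denote by $(x_m,y_m)$ the positions of workers $2$ and $3$ after reset $m$, so that $T_m=1-y_m$. The expression of the reset function in~\cite[Lemma~2.1]{ADLM} can be written as
\begin{equation}\label{eq:three}
y_{m+1}=\min(1,\,x_m+r_2T_m),\qquad x_{m+1}=\min(r_1T_m,\,y_{m+1})\,.
\end{equation}
The unique fixed point~\cite[Theorem~1.1]{ADLM} is $(r_1T^\star,1-T^\star)$, where $T^\star\coloneqq1/(1+r_1+r_2)$. Set
\[
\lambda_m\coloneqq T_{m+1}+r_2T_m+r_1T_{m-1}-1\,.
\]

We treat the cases $r_1\leq r_2$ and $r_2<r_1$ separately. In the first, the dynamics turns out to be a projected over-relaxation scheme, and we use the energy argument known for such schemes; see Cryer~\cite{Cry}.

\begin{lemma}\label{lem:A}
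Assume $r_1<1$ and $r_1\leq r_2$. Every orbit converges to a cycle of length $1$ or $2$. If $r_2<1+r_1$, this cycle is the fixed point. If $r_2>1+r_1$, it is the fixed point or the cycle~\eqref{eq:two-cycle}.
\end{lemma}

\begin{proof}
Here $x_{m+1}=r_1T_m$. With $T_{-1}\coloneqq x_0/r_1$, we get, for all $m\geq0$,
\begin{equation}\label{eq:rec}
(x_m,y_m)=(r_1T_{m-1},1-T_m),\qquad T_{m+1}=\max(0,\,1-r_2T_m-r_1T_{m-1})\,.
\end{equation}
Thus $\lambda_m\geq0$ and $\lambda_mT_{m+1}=0$. Let $Q(u,w)\coloneqq\frac{1+r_1}2(u^2+w^2)+r_2uw-u-w$. Then
\begin{align*}
Q(T_m,T_{m+1})-Q(T_{m-1},T_m)&=(T_{m+1}-T_{m-1})\Bigl(\lambda_m-\frac{1-r_1}2(T_{m+1}-T_{m-1})\Bigr)\\
&\leq-\frac{1-r_1}2(T_{m+1}-T_{m-1})^2\,.
\end{align*}
Since $Q$ is bounded along the orbit, $T_{m+1}-T_{m-1}\to0$. The bounded sequence $(T_{2m},T_{2m+1})$ thus has steps tending to zero, so its set $\Omega$ of limit points is connected. By~\eqref{eq:rec}, every $(u,w)\in\Omega$ satisfies
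\[
(1+r_1)u=\max(0,1-r_2w)\qquad\text{and}\qquad(1+r_1)w=\max(0,1-r_2u)\,.
\]
Let $\kappa\coloneqq1/(1+r_1)$. A solution with $u,w>0$ satisfies $(1+r_1-r_2)(u-w)=0$. Any other solution is $(0,\kappa)$ or $(\kappa,0)$, and requires $r_2\geq1+r_1$.

If $r_2<1+r_1$, the only solution is therefore $(T^\star,T^\star)$. If $r_2>1+r_1$, there are three solutions, and the connected set $\Omega$ consists of one of them. The solutions $(0,\kappa)$ and $(\kappa,0)$ correspond to the cycle~\eqref{eq:two-cycle}.

If $r_2=1+r_1$, all solutions lie on the line $u+w=\kappa$. The quantity $\sigma_m\coloneqq T_m+r_1T_{m-1}$ satisfies $\sigma_{m+1}=1-\sigma_m+\lambda_m$. When $\lambda_m>0$, we have $1-\sigma_m<\sigma_{m+1}=r_1T_m\leq\sigma_m$. So $|\sigma_m-\frac12|$ is nonincreasing, and $|w+r_1u-\frac12|$ is constant on $\Omega$. As $r_1\neq1$, the set $\Omega$ has at most two points, and hence just one. The even and odd iterates converge, and their limits form a cycle by continuity of $f$.
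\end{proof}

In the second case, we sum a sign condition along the orbit. This is the multiplier technique of absolute stability theory; see, e.g., Zames and Falb~\cite{ZF}.

\begin{lemma}\label{lem:B}
If $r_2<r_1<1$, then every orbit converges to the fixed point.
\end{lemma}

\begin{proof}
Since $x_m+r_2T_m\leq y_m+T_m=1$, we have $T_{m+1}=1-x_m-r_2T_m$. The gap $G_m\coloneqq y_m-x_m\geq0$ thus equals $T_{m+1}-(1-r_2)T_m$. For $m\geq1$, we have $\lambda_m=r_1T_{m-1}-x_m$, and~\eqref{eq:three} gives $\lambda_m\geq0$ and $\lambda_mG_m=0$. With $D_m\coloneqq T_{m+1}-T_m$, it follows that
\begin{equation}\label{eq:sign}
\lambda_m\bigl((1-r_2)D_m-D_{m+1}\bigr)=\lambda_m(G_m-G_{m+1})\leq0\,.
\end{equation}

Below, sums run over $1\leq m\leq N$, and $\approx$ means equality up to a term bounded independently of $N$. Put $C_j\coloneqq\sum D_mD_{m+j}$ and $E_m\coloneqq T_m-T^\star$. From $2E_mD_m=E_{m+1}^2-E_m^2-D_m^2$ and $E_m=E_{m+1}-D_m$, we get
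\[
2\sum E_mD_m\approx-C_0\qquad\text{and}\qquad2\sum E_mD_{m+1}\approx-C_0-2C_1\,.
\]
Since $\lambda_m=(1+r_1+r_2)E_m+D_m-r_1D_{m-1}$, this yields
\begin{align*}
2\sum\lambda_mD_m&\approx(1-r_1-r_2)C_0-2r_1C_1\,,\\
2\sum\lambda_mD_{m+1}&\approx-(1+r_1+r_2)C_0-2(r_1+r_2)C_1-2r_1C_2\,.
\end{align*}
Therefore
\begin{align*}
2\sum\lambda_m(G_m-G_{m+1})&\approx(2-r_2+r_2^2+r_1r_2)C_0+2r_2(1+r_1)C_1+2r_1C_2\\
&\approx r_1\sum(D_{m+1}+r_2D_m+D_{m-1})^2+(1-r_1)r_2\sum(D_m+D_{m-1})^2\\
&\qquad+(1-r_1)(1-r_2)(2-r_2)\sum D_m^2\,.
\end{align*}
The left-hand side is nonpositive by~\eqref{eq:sign}, and the three sums of squares have positive coefficients. So $\sum D_m^2$ is bounded, and $D_m\to0$. As $(x_m,y_m)=(1-T_{m+1}-r_2T_m,\,1-T_m)$, the distance between consecutive iterates tends to zero. Every limit point of the orbit is then fixed by $f$, and there is only one fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
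Lemmas~\ref{lem:A} and~\ref{lem:B} give the ``if'' part of~(i), part~(ii), and the first assertion of~(iii).

We turn to the ``only if'' part of~(i). If $r_2\geq1+r_1$, then~\eqref{eq:three} shows that~\eqref{eq:two-cycle} is a cycle. So assume $r_2<1+r_1$ and $r_1\geq1$. Near the fixed point, $f$ is affine, and its linear part has characteristic polynomial $\chi(z)=z^2+r_2z+r_1$. If the roots are not real, they have modulus $\sqrt{r_1}\geq1$. If they are real, they are negative, have product $r_1\geq1$, and lie on the same side of $-1$ because $\chi(-1)>0$. In both cases they have modulus at least $1$. An orbit converging to the fixed point must then hit it. But the fixed point is its own only preimage, since $x_{m+1}<y_{m+1}<1$ determines $(x_m,y_m)$ in~\eqref{eq:three}. So no other orbit converges to it.

It remains to prove the last assertion of~(iii). The roots of $\chi$ are now $-\alpha$ and $-\beta$, with $0<\alpha<1<\beta$. By~\eqref{eq:rec}, the step $(T_{m-1},T_m)\mapsto(T_m,T_{m+1})$ is given by one of two affine maps, with linear parts
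\[
A=\begin{pmatrix}0&1\\-r_1&-r_2\end{pmatrix}\quad\text{if }\lambda_m=0,\qquad K=\begin{pmatrix}0&1\\0&0\end{pmatrix}\quad\text{if }\lambda_m>0.
\]
For an orbit converging to the fixed point, the set $J\coloneqq\{m\geq0\colon\lambda_m>0\}$ is finite. It contains no two consecutive integers, since $T_{m+1}=0$ implies $T_{m+2}=1-r_1T_m>0$. There are countably many such sets, so it suffices to show that the initial positions with a given $J$ lie on a line.

Fix $N$ larger than all elements of $J$. The pair $(T_{N-1},T_N)$ is an affine function of $(T_{-1},T_0)$. Its linear part $L$ is a product of copies of $A$ and $K$ in which no two copies of $K$ are adjacent. This pair must lie on the line through $(T^\star,T^\star)$ directed by the eigenspace of $A$ for $-\alpha$. This is a nontrivial affine equation on the initial position, provided that the range of $L$ is not contained in that eigenspace.

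If $J$ is empty, $L$ is invertible and we are done. Otherwise, note that the range of $K$ is spanned by $\xi\coloneqq(1,0)^{\top}$. For $j\geq1$, the second coordinate of $A^j\xi$ is $(-1)^jr_1(\beta^j-\alpha^j)/(\beta-\alpha)\neq0$, so $KA^j\xi$ is a nonzero multiple of $\xi$. The range of $L$ is therefore spanned by $A^j\xi$ for some $j\geq0$. This is not an eigenvector of $A$, because $\xi$ is not one and $A$ is invertible.
\end{proof}

\section{Complementary discussion}

\subsection{Three and four workers}\label{subsec:small}
For constant velocities $v_1>v_2>v_3$, Theorem~\ref{thm:strict} gives one cycle for each value of $|S|$. These are the three behaviors in~\cite[Theorem~1.3]{ADLM}: the fixed point, the cycle of the vertices, and the cycle $(0,\varphi,\varphi)$, $(0,\theta,1)$, $(0,0,\theta)$, where
\[
\theta=\frac{v_1(v_2-v_3)}{v_1v_2-v_3^2}\qquad\text{and}\qquad\varphi=\frac{v_2(v_1-v_3)}{v_1v_2-v_3^2}\,.
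\]
If $v_1>v_2=v_3$, then $P_{[3]}$ is irreducible, while $P_S$ has a transient state when $|S|=2$. By Theorem~\ref{thm:ties}, only the first two cycles remain, in agreement with $\theta=0$ and $\varphi=1$. The fixed point still has no other preimage, by Lemmas~\ref{lem:support} and~\ref{lem:back}(b).

For four workers with decreasing velocities, there are exactly five behaviors. They are the fixed point, three cycles of length $4$, and one cycle of length $2$, on which the workers travel in two pairs.

\subsection{Local versus global convergence}
The condition in Theorem~\ref{thm:three}(i) says exactly that both roots of $\chi$ lie in the open unit disk. For three workers with constant velocities, linear stability of the fixed point thus implies global convergence. This implication fails for every larger number of workers.

\begin{proposition}
For every $n\geq4$, there are constant velocities for which the fixed point is linearly stable and there is a cycle of length $n-1$.
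\end{proposition}

\begin{proof}
Choose $\rho\in(0,1)$ with $\rho^{n-2}\geq2/3$, and let $v_i\coloneqq\binom{n-1}{i-1}\rho^{n-i}$. The fixed point has gaps proportional to the velocities. Near it nobody is blocked, and $f$ is given by $x'_{i+1}=x_i+v_i(1-x_n)$. The linear part is the companion matrix of $\sum_iv_iz^{i-1}=(z+\rho)^{n-1}$, so its spectral radius is $\rho<1$.

Now start from $(0,\ldots,0,\eta)$, with $\eta\coloneqq v_1/(v_1+v_n)$. The round has duration $1/(v_1+v_n)$. For $1<i<n$, we have $v_i\geq3\rho^{n-2}\geq2>v_1+v_n$, so all these workers end the round at $1$. Worker $1$ is the slowest, and he ends at $\eta$. The next position is $(0,\eta,1,\ldots,1)$, and $n-2$ rounds of duration zero lead back to $(0,\ldots,0,\eta)$.
\end{proof}

\subsection{Other orders}
The assumption on the order cannot be removed from Theorem~\ref{thm:periodic}, since the length of the cycle~\eqref{eq:two-cycle} does not divide $3$. For three workers with constant velocities, our results do not classify the orbits when $v_1\geq v_3$ and the velocities fail to be nonincreasing. This range contains the very long cycles observed in~\cite{ADLM}. For $n\geq4$, we do not know how to characterize the constant velocities for which the fixed point attracts all orbits.

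\end{document}
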